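# The Price of Convexifying K-Hop Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexified graph networks replace the nonlinear filters of a Graph Convolutional Network (GCN) by elements of a reproducing kernel Hilbert space. We ask what this replacement must cost as the number $K$ of hops grows. For two-layer GCNs with $F$ input features on undirected graphs, we prove that the least number of samples or features with which any kernel or linear method can match the best GCN, at a small fixed accuracy, is
$$\exp\Big(\tfrac{2F}{3\pi^2}\ln^3K+O(\ln^2K\ln\ln K)\Big).$$
The leading constant is the same for every non-affine Lipschitz activation, including ReLU. One explicit kernel attains it for all these activations and all graph sizes. The lower bound holds for arbitrary kernels, with noiseless labels, on one regular graph for each $K$. Existing kernel constructions give bounds that are exponential in $K$. On directed graphs with a bounded activation, we show that the cost is $\exp(\Omega(\sqrt K))$.

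## 1 INTRODUCTION

A graph convolutional layer mixes the signals found $0,1,\dots,K$ hops from a node and passes the mixture through a nonlinearity (Defferrard et al., 2016). Training such a layer is a non-convex problem. Cohen, Agmon and Shaham (2026) proposed *Convexified GCNs* (CGCNs), which relax the filters to a reproducing kernel Hilbert space (RKHS). They state that a CGCN trained on $m$ graphs has excess risk at most $\mathit{Const}/\sqrt m$ relative to the best GCN.

This paper studies the ***price of convexification***: with the best possible kernel, how fast must the required sample size grow with $K$? Each filter has $(K+1)F$ parameters, and kernel methods usually pay exponentially in the dimension of a neuron. Here, however, the inputs of a neuron are generated by powers of one symmetric matrix and are strongly dependent.

We determine the price, including the leading constant in its exponent (Theorem 4.5). It is superpolynomial, but only quasi-polynomial. The upper bound is attained by a distance kernel on the concatenated hops in which hop $k$ has weight $\sqrt{k+1}$. The lower bound covers every graph kernel, together with its Nyström and random-feature approximations.

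Three further findings accompany the theorem. For bounded activations, exact non-convex training needs only $O(\ln^3K)$ samples, so kernelization has an exponential statistical cost. The quasi-polynomial bound depends on the graph being undirected (Theorem 4.8). Finally, the original CGCN kernel, which is a sum over hops, cannot match GCNs at any sample size (Remark 4.1).

## 2 RELATED WORK

**Convex Neural Networks.** Shalev-Shwartz et al. (2011), Zhang et al. (2017) and Goel et al. (2017) place sigmoidal, smooth and ReLU neurons in or near an RKHS ball. The radius is exponential in the product of the weight norm and the input norm, or in a power of that product. For concatenated hops the product has order $K$, so these results give at best $\exp(O(K))$. The closest work to ours is Cohen et al. (2026), whose filter class we adopt.

**Limits of Kernel Methods.** Yehudai and Shamir (2019) and Kamath et al. (2020) prove exponential lower bounds for a ReLU neuron whose inputs can be chosen freely. Our upper bound shows that these do not transfer to the hops of an undirected graph. We use the dimension-counting argument of Kamath et al. (2020) and Hsu (2025). We also borrow from the pattern matrix method (Sherstov, 2011) the idea of weighting the data by a test function without low frequencies.

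**Learning Theory for GNNs.** Kiani et al. (2024) prove correlational statistical query lower bounds in terms of the number of nodes or features. Martirosyan et al. (2026) give transductive generalization bounds that depend on the filter order through a Vandermonde matrix. Neither work determines the cost of kernelization.

**Low-Rank Structure and Small Balls.** Krylov matrices of symmetric operators have logarithmic numerical rank (Beckermann and Townsend, 2017), which suggests that a quasi-polynomial bound should exist. We work with Gaussian small-ball probabilities, whose link to entropy is due to Kuelbs and Li (1993). Gao et al. (2010) found log-cubed small-ball rates for $\int_0^1e^{-st}dB_s$, and Letwin and Sawhney (2026) identified the constant $2/(3\pi^2)$ for that process. We need a different process and estimate it directly. Our lower bound uses the matrices of Soules (1983), the classical Takenaka–Malmquist functions, and the square-root clustering of nodes known from rational approximation (Trefethen et al., 2021).

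**Notations.** We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Asymptotic statements refer to $K\to\infty$ with $F,R,\sigma,\varepsilon$ fixed, except in Appendix A, where all constants are absolute. All functions are assumed measurable.

## 3 PRELIMINARIES

An *input* is a pair $\mathcal G=(S,X)$ on any number $n$ of nodes. The shift operator $S\in\mathbb R^{n\times n}$ is symmetric with $\|S\|_2\le1$, as is the normalized adjacency matrix of an undirected graph. The rows of the signal $X\in\mathbb R^{n\times F}$ lie in the unit ball. The *hop matrix* of node $i$ is $Z_i=(z_i^0,\dots,z_i^K)$, where $z_i^k=[S^kX]_i$.

A *filter* is a tuple $A=(a_0,\dots,a_K)$ of vectors in $\mathbb R^F$. For $R>0$, let $\mathcal A=\{A:\max_k\|a_k\|_2\le R\}$. Given a 1-Lipschitz activation $\sigma$, the two-layer GCNs with mean pooling and arbitrary width are
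$$\mathcal F_{\rm gcn}=\Big\{\sum_jw_j\phi_{A_j}:\ A_j\in\mathcal A,\ \sum_j|w_j|\le1\Big\},\qquad \phi_A(\mathcal G)=\frac1n\sum_{i=1}^n\sigma(\langle A,Z_i\rangle).$$

Let $p_A(\lambda)=\sum_ka_k\lambda^k$ and $\|A\|_{\rm sp}=\max_{\lambda\in[-1,1]}\|p_A(\lambda)\|_2$. If $(\lambda_r,v_r)$ are orthonormal eigenpairs of $S$, then $\sum_kS^kXa_k=\sum_r\langle X^\top v_r,p_A(\lambda_r)\rangle v_r$. Since $\|X\|_{\rm Frob}^2\le n$,
$$\frac1n\sum_i\langle A,Z_i\rangle^2\le\|A\|_{\rm sp}^2.\tag{1}$$
In particular, $|\phi_A-\phi_{A'}|\le\|A-A'\|_{\rm sp}$, and every GCN is bounded by $Y:=|\sigma(0)|+R(K+1)$.

### 3.1 Convexified Learners

Before seeing data, a **convexified learner** fixes, possibly at random:

- a $P$-dimensional linear space $V_0$ of functions of the input;
- for each input $\mathcal G$ with $n$ nodes, a linear space $V(\mathcal G)$ of such functions, of dimension at most $n(K+1)$.

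Given $m$ i.i.d. samples $(\mathcal G^{(j)},y^{(j)})$, it returns, by any rule, an element $\hat f$ of $V_0+\sum_jV(\mathcal G^{(j)})$. Its *size* is $P+m$.

The definition covers fixed and random features, and every graph kernel method that obeys a representer theorem. It also covers a pooled CGCN layer with a linear readout, which uses one kernel section per training node and hop.

Let $J_{\mathcal D}(f)=\mathbb E_{\mathcal D}(f(\mathcal G)-y)^2$. A learner is *$\varepsilon$-accurate* if, for every distribution $\mathcal D$ with $|y|\le Y$,
$$\big(\mathbb E\,J_{\mathcal D}(\hat f)\big)^{1/2}\le\inf_{\Phi\in\mathcal F_{\rm gcn}}J_{\mathcal D}(\Phi)^{1/2}+\varepsilon .$$
The **price of convexification** $N_K(\varepsilon)$ is the least size of an $\varepsilon$-accurate convexified learner.

## 4 OPTIMAL CONVEXIFICATION OF GCNS

We first explain why a new kernel is needed (Section 4.1). We then construct it (Section 4.2), give the learning algorithm (Section 4.3), prove its optimality (Section 4.4), and turn to directed graphs (Section 4.5).

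### 4.1 *Hop-Additive* Kernels

A CGCN filter has the form $\sum_kf_k(z_i^k)$. After pooling, it depends only on the empirical distribution of each hop separately.

**Remark 4.1.** Place the signal $(1,1,-1,-1)$ on four nodes. Let $S^+$ be the perfect matching that pairs equal signs, and let $S^-$ be one that pairs opposite signs. On both graphs, every hop has the multiset of values $\{1,1,-1,-1\}$. Every pooled hop-additive predictor therefore agrees on them.

However, the filter with $a_0=a_1=R/2$ and no other taps gives $\frac12(\sigma(R)+\sigma(-R))$ on $S^+$ and $\sigma(0)$ on $S^-$. These values differ for ReLU. They also differ for $\sigma(t)=t^2$, which Cohen et al. (2026) allow. Thus the inclusion of GCNs in CGCNs, on which their Theorem 4.7 rests, fails for $K\ge1$.

### 4.2 A *Hop-Weighted* Kernel

Put $\|Z\|_\circ^2=\sum_{k=0}^K(k+1)\|z^k\|_2^2$. We pool the distance kernel (Sejdinovic et al., 2013) of this norm:
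$$\kappa(\mathcal G,\mathcal G')=1+\frac1{nn'}\sum_{i,i'}\big(\|Z_i\|_\circ+\|Z'_{i'}\|_\circ-\|Z_i-Z'_{i'}\|_\circ\big).\tag{2}$$
This kernel does not depend on $\sigma$, $R$ or $\varepsilon$. Let $\mathcal H$ be its RKHS. Since $\frac1n\sum_i\|Z_i\|_\circ^2\le(K+1)^2$, we have $\kappa(\mathcal G,\mathcal G)\le2K+3$.

Let $\gamma$ be the law of a random filter $W$ with independent taps $w_k\sim\mathcal N(0,(k+1)I_F)$. The kernel (2) can be written as an average over $W$, so the key quantity is the probability that $W$ imitates a given filter. The next lemma is proved in Appendix A.

**Lemma 4.2.** *There is an absolute constant $C$ such that the following holds. For $K\ge1$ and $\delta\in(0,1]$, let $L=\ln(30K\sqrt F/\delta)$ and*
$$\Gamma_\delta=(e(K+1))^{R^2/2}\exp\Big(\frac{2F}{3\pi^2}L^3+CFL^2\ln L\Big).$$
*Then $\gamma\{W:\|W-A\|_{\rm sp}\le\delta\}\ge1/\Gamma_\delta$ for every $A\in\mathcal A$.*

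Appendix B deduces that one ball of $\mathcal H$ approximates all GCNs on all graphs.

**Lemma 4.3.** *For each $\Phi\in\mathcal F_{\rm gcn}$ there is $f\in\mathcal H$ with $\sup_{\mathcal G}|f-\Phi|\le2\delta$ and*
$$\|f\|_{\mathcal H}^2\le B_\delta^2:=\sigma(0)^2+2R^2(K+1)^2\,\Gamma_\delta/\delta .$$

### 4.3 The Learning Algorithm

> **Algorithm 1: Hop-Weighted Kernel Ridge Regression**
>
> **Input:** Samples $(\mathcal G^{(j)},y^{(j)})_{j=1}^m$ and an accuracy $\varepsilon\in(0,1]$.
> 1. Compute the hop matrices and the Gram matrix $\mathbf K$ of (2).
> 2. Set $r=2(2K+3)(Y+1)/\varepsilon$ and $\alpha=(\mathbf K+rI)^{-1}y$.
>
> **Output:** $\hat f=\sum_j\alpha_j\kappa(\mathcal G^{(j)},\cdot)$.

The running time is polynomial in $K$ and in the size of the data. Appendix C proves the following guarantee.

**Lemma 4.4.** *Algorithm 1 is $\varepsilon$-accurate whenever $m\ge16\,rB_{\varepsilon/8}^2/\varepsilon^2$.*

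For a convex $M$-Lipschitz loss, one can instead minimize the empirical risk over the ball of radius $B_\delta$. By Lemma 4.3 and the Rademacher bound for RKHS balls (Bartlett and Mendelson, 2002), the expected excess risk over $\mathcal F_{\rm gcn}$ is $O(M\delta+MB_\delta\sqrt{K/m})$.

### 4.4 The Price of Convexification

**Theorem 4.5.** *Let $\sigma$ be 1-Lipschitz and not affine. There is $\varepsilon_\sigma>0$, depending only on $\sigma$, such that for all fixed $F\ge1$, $R>0$ and $\varepsilon\in(0,\varepsilon_\sigma]$,*
$$\ln N_K(\varepsilon)=\frac{2F}{3\pi^2}\ln^3K+O(\ln^2K\,\ln\ln K).$$
*Algorithm 1 attains this bound. The lower bound holds even when the labels are the exact values of one neuron $\phi_A$, and $S$ is the normalized adjacency matrix of one known regular simple graph with at most $K^3$ nodes. For ReLU, every fixed $\varepsilon>0$ is allowed.*

*Proof.* (*Sketch*) The upper bound is Lemma 4.4. The full proof of the lower bound, in Appendix D, starts from a graph with eigenvalues near $\pm\tanh(\pi\sqrt j/2)$. On a quarter of its nodes, the pre-activation is $\langle b,\xi\rangle$, where $b$ lists the frequency responses of the filter and $\xi$ lists the spectral coefficients of the signal. A triangular determinant shows that $b$ ranges over a set of volume about $\exp(\frac{2F}{3\pi^2}\ln^3K)$.

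Since $\sigma$ is not affine, it correlates with a function $\psi$ that has no low frequencies. An accurate predictor must then correlate with $\psi(\langle b,\cdot\rangle)$. By Plancherel's theorem, a linear space can achieve this for most $b$ only if its dimension is nearly as large as that volume. ∎

**Remark 4.6 (The radius is optimal).** Appendix C uses only Lemma 4.3 and the bound on $\kappa(\mathcal G,\mathcal G)$. Consider any kernel bounded by $K^{O(1)}$ whose ball of radius $B$ approximates $\mathcal F_{\rm gcn}$ uniformly within a sufficiently small constant. Theorem 4.5 forces $\ln B^2\ge(\frac{2F}{3\pi^2}-o(1))\ln^3K$. No such kernel can repair the inclusion in Remark 4.1 with a polynomial radius.

**Remark 4.7 (Non-convex training).** Filters more than $2\delta$ apart have disjoint $\delta$-balls. By Lemma 4.2, $\mathcal A$ therefore has a $2\delta$-net of size at most $\Gamma_\delta$. For bounded $\sigma$, inequality (1) and Massart's lemma bound the Rademacher complexity of $\mathcal F_{\rm gcn}$ by $2\delta+\|\sigma\|_\infty\sqrt{2\ln(2\Gamma_\delta)/m}$. Exact empirical risk minimization thus needs only $O(\ln^3K)$ samples when $|y|\le\|\sigma\|_\infty$. The hard distributions in Theorem 4.5 have such labels.

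### 4.5 Directed Graphs

Symmetry of $S$ enters the upper bound only through (1). Appendix E shows that it cannot be dropped.

**Theorem 4.8.** *Let $\sigma$ be bounded, 1-Lipschitz and non-constant. If non-symmetric shift operators with $\|S\|_2\le1$ are allowed, then $N_K(\varepsilon)\ge\exp(\Omega(\sqrt K))$ for $\varepsilon\le\varepsilon_\sigma$. This holds on one directed tree with the degree normalization of Rossi et al. (2024).*

## 5 CONCLUSION

Convexifying a $K$-hop GCN on undirected graphs costs $\exp((\frac{2F}{3\pi^2}+o(1))\ln^3K)$, and one distance kernel is optimal for all non-affine Lipschitz activations. The result is asymptotic, and its error term can dominate at the small $K$ common in practice. It concerns two layers, mean pooling, bounded monomial taps and fixed additive accuracy. The lower bound is for squared loss and does not cover nonlinear post-processing of a kernel predictor. Finding the price for deeper networks, and its exact order for directed graphs, remains open.

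# Supplementary Materials

## A THE SMALL-BALL ESTIMATE

Define
$$g(s)=-\ln\tanh(|s|/2)=2\sum_{k\text{ odd}}\frac{e^{-k|s|}}k,\qquad\text{so that}\qquad\int_0^\infty g=\frac{\pi^2}4 .$$
For $\mu=\tanh(u/2)$ and $\mu'=\tanh(u'/2)$,
$$\frac{e^{|u|}}4\le\frac1{1-\mu^2}\le e^{|u|},\qquad\Big|\frac{\mu-\mu'}{1-\mu\mu'}\Big|=e^{-g(u-u')}.\tag{3}$$

**Lemma A.1.** *Let $T,h\ge0$ and $Q=T+h\ge3$. For any number of distinct points $u_1,\dots,u_d\in[-T,T]$,*
$$\sum_j(|u_j|+h)-\sum_{i<j}g(u_i-u_j)\le\frac2{3\pi^2}Q^3+O(Q^2\ln Q).$$

*Proof.* Let $g_0$ be the part of the series for $g$ with $k\le Q$. It is positive definite, $0\le g_0\le g$, and $g_0(0)=O(\ln Q)$. Moreover,
$$I:=\int_{-\ln Q}^{\ln Q}g_0=4\sum_{k\le Q,\ k\text{ odd}}\frac{1-Q^{-k}}{k^2}=\frac{\pi^2}2-O(1/Q),\qquad I\ge\frac83 .$$
Put $h'=h+g_0(0)/2$. Let $\nu(u)=(|u|+h')/I$ for $|u|\le T+\ln Q$, and let $\nu=0$ elsewhere. Since $g_0$ is even and $|\cdot|$ is convex, $(g_0*\nu)(u)\ge|u|+h'$ on $[-T,T]$.

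Positive definiteness, applied to the signed measure $\sum_j\delta_{u_j}-\nu$, gives
$$\sum_{i<j}g_0(u_i-u_j)+\frac d2g_0(0)\ge\sum_j(g_0*\nu)(u_j)-\frac12\int\nu\,(g_0*\nu).$$
The expression in the lemma is therefore at most $\frac12\int\nu\,(g_0*\nu)$. By Young's inequality, this is at most
$$\frac{\pi^2}4\|\nu\|_2^2\le\frac{\pi^2}{6I^2}(T+\ln Q+h')^3=\frac2{3\pi^2}Q^3+O(Q^2\ln Q).\qquad∎$$

For $f(z)=\sum_kf_kz^k$, let $\|f\|_{\rm B}^2=\sum_k|f_k|^2/(k+1)=\frac1\pi\int_{|z|<1}|f|^2$ be the squared Bergman norm.

**Lemma A.2.** *If a polynomial $f$ vanishes at distinct points $\mu_1,\dots,\mu_{j-1}\in(-1,1)$, then for every $\mu\in(-1,1)$,*
$$|f(\mu)|\le\frac{\sqrt j\,\|f\|_{\rm B}}{1-\mu^2}\prod_{i<j}\Big|\frac{\mu-\mu_i}{1-\mu\mu_i}\Big| .$$

*Proof.* We may assume $f(\mu)\ne0$. The map $\beta(z)=(\mu-z)/(1-\mu z)$ is an involution of the disk. The function $\tilde f=(f\circ\beta)\beta'$ has the same norm as $f$ and vanishes at each $\beta(\mu_i)$. Also $|\tilde f(0)|=(1-\mu^2)|f(\mu)|$.

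For $0<t<1$, Jensen's formula and concavity of the logarithm give
$$|\tilde f(0)|^2\prod_{i<j}\frac{t^2}{|\beta(\mu_i)|^2}\le\frac1{2\pi}\int_0^{2\pi}|\tilde f(te^{\mathrm i\theta})|^2d\theta .$$
Here zeros outside the circle of radius $t$ contribute factors below one, so including them is harmless. Integrate against $2t\,dt$ on $(0,1)$ and use $\int_0^12t^{2j-1}dt=1/j$. ∎

**Lemma A.3.** *Let $q(\lambda)=\sum_{k=0}^K\sqrt{k+1}\,\zeta_k\lambda^k$ with independent standard normal $\zeta_k$. For $\eta\in(0,1]$ and $L=\ln(30K/\eta)$,*
$$-\ln\Pr\Big(\max_{[-1,1]}|q|\le\eta\Big)\le\frac2{3\pi^2}L^3+O(L^2\ln L).$$

*Proof.* **Step 1: A greedy basis.** Let $\mathcal P_1$ be the real polynomials of degree at most $K$, with the Bergman norm. Given $\mathcal P_j$, choose a unit vector $q_j\in\mathcal P_j$ and a point $\lambda_j\in[-1,1]$ that maximize $s_j:=|q_j(\lambda_j)|$. Set $\mathcal P_{j+1}=\{f\in\mathcal P_j:f(\lambda_j)=0\}$.

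The polynomial $q_j$ is a multiple of the representer of evaluation at $\lambda_j$ in $\mathcal P_j$, so it is orthogonal to $\mathcal P_{j+1}$. Thus $q_1,\dots,q_{K+1}$ is an orthonormal basis. The points $\lambda_j$ are distinct, and $s_j=\max_{[-1,1]}|q_j|$ is positive and non-increasing. Since $q$ is a standard Gaussian vector of $\mathcal P_1$, we can write $q=\sum_j\zeta'_jq_j$ with independent standard normal $\zeta'_j$.

**Step 2: Bounding $s_j$.** Write $\frac K{K+1}\lambda_j=\tanh(u_j/2)$, so that $|u_j|\le T:=\ln(2K+1)$. The polynomial $z\mapsto q_j((1+1/K)z)$ has norm at most $e$. By Lemma A.2 and (3),
$$\ln s_j\le1+\tfrac12\ln j+|u_j|-\sum_{i<j}g(u_i-u_j).\tag{4}$$
Sum (4) over $j\le d$ and apply Lemma A.1 with $h=5L$. Since $1+\frac12\ln j\le L$, we get $d(\ln s_d+4L)\le C_1L^3$ for an absolute constant $C_1\ge1$. Hence $s_d\le e^{-3L}$ for $d\ge D:=\lceil C_1L^2\rceil$, and $\sum_{j\ge D}s_j\le(K+1)e^{-3L}\le\eta/4$.

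**Step 3: The event.** By Markov's inequality, $\sum_{j\ge D}s_j|\zeta'_j|\le\eta/2$ with probability at least $1/2$. If also $s_j|\zeta'_j|\le\eta/(2D)$ for all $j<D$, then $\max|q|\le\eta$. Independence and $\Pr(|\zeta'_j|\le t)\ge e^{-1}\min(1,t)$ give
$$-\ln\Pr(\max|q|\le\eta)\le\ln2+D+\sum_{j<D}\max\{0,\ln(2Ds_j/\eta)\}.$$
The positive terms form an initial segment. By (4), their sum is bounded by Lemma A.1 with $h=\ln(2eD^{3/2}/\eta)$. For this choice, $3\le T+h\le L+O(\ln L)$. ∎

*Proof of Lemma 4.2.* Let $U=\{W:\|W\|_{\rm sp}\le\delta\}$. The $F$ coordinates of $p_W$ are independent copies of $q$. Lemma A.3 with $\eta=\delta/\sqrt F$ gives $-\ln\gamma(U)\le\frac{2F}{3\pi^2}L^3+CFL^2\ln L$.

Since $U=-U$, averaging the Gaussian density at $A+W$ and $A-W$ gives
$$\gamma(A+U)\ge\exp\Big(-\frac12\sum_k\frac{\|a_k\|_2^2}{k+1}\Big)\gamma(U)\ge(e(K+1))^{-R^2/2}\gamma(U).\qquad∎$$

## B APPROXIMATING GCNS IN THE RKHS

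*Proof of Lemma 4.3.* Let $\chi_t(s)=\mathbf 1_{0<s\le t}-\mathbf 1_{t<s\le0}$. Then $\int\chi_t\chi_{t'}=\frac12(|t|+|t'|-|t-t'|)$. Also $\mathbb E_\gamma|\langle W,Z\rangle|=\sqrt{2/\pi}\,\|Z\|_\circ$. Thus (2) is the kernel of the feature map
$$\mathcal G\mapsto\Big(1,\ \frac{(2\pi)^{1/4}}n\sum_i\chi_{\langle W,Z_i\rangle}(s)\Big)\in\mathbb R\oplus L^2(\gamma\otimes ds).$$
Consequently, for any $h\in L^2(\gamma\otimes ds)$, the function
$$f(\mathcal G)=\sigma(0)+\frac1n\sum_i\mathbb E_\gamma\int h(W,s)\chi_{\langle W,Z_i\rangle}(s)\,ds$$
satisfies $\|f\|_{\mathcal H}^2\le\sigma(0)^2+\|h\|_2^2$.

By the triangle inequality, it suffices to treat $\Phi=\phi_A$. Let $U$ be as above, put $M=R^2(K+1)^2/\delta$, and choose
$$h(W,s)=\frac{\mathbf 1_{A+U}(W)}{\gamma(A+U)}\,\sigma'(s)\,\mathbf 1_{|s|\le M}.$$
Lemma 4.2 gives $\|h\|_2^2\le2M\Gamma_\delta$, which is the required norm bound. Writing $[t]_M$ for $t$ clipped to $[-M,M]$, we have
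$$f(\mathcal G)=\mathbb E\Big[\frac1n\sum_i\sigma\big([\langle W,Z_i\rangle]_M\big)\ \Big|\ W\in A+U\Big].$$
Finally, $|[t']_M-t|\le|t'-t|+t^2/M$. By (1), $|f-\phi_A|\le\delta+\|A\|_{\rm sp}^2/M\le2\delta$. ∎

## C ANALYSIS OF ALGORITHM 1

*Proof of Lemma 4.4.* We use the leave-one-out argument of Zhang (2003). Draw $m+1$ samples, with Gram matrix $\mathbf K$. Let $f_+$ minimize $\sum_j(f(\mathcal G^{(j)})-y^{(j)})^2+r\|f\|_{\mathcal H}^2$, and let $f_{-j}$ be the minimizer without sample $j$. The standard ridge identity is
$$y^{(j)}-f_{-j}(\mathcal G^{(j)})=\frac{y^{(j)}-f_+(\mathcal G^{(j)})}{r[(\mathbf K+rI)^{-1}]_{jj}} .$$
The denominator is at least $r/(\mathbf K_{jj}+r)$. By exchangeability and the optimality of $f_+$, every $f\in\mathcal H$ satisfies
$$\mathbb EJ_{\mathcal D}(\hat f)\le\Big(1+\frac{2K+3}r\Big)^2\Big(J_{\mathcal D}(f)+\frac{r\|f\|_{\mathcal H}^2}{m+1}\Big).$$
Let $\mathrm{opt}=\inf_\Phi J_{\mathcal D}(\Phi)^{1/2}$. It is at most $Y$ because $0\in\mathcal F_{\rm gcn}$. Lemma 4.3 with $\delta=\varepsilon/8$ now yields
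$$\big(\mathbb EJ_{\mathcal D}(\hat f)\big)^{1/2}\le\Big(1+\frac\varepsilon{2(Y+1)}\Big)\Big(\mathrm{opt}+\frac\varepsilon4+\frac\varepsilon4\Big)\le\mathrm{opt}+\varepsilon.\qquad∎$$

## D PROOF OF THEOREM 4.5

The upper bound follows from Lemma 4.4 at accuracy $\min(\varepsilon,1)$, since $L=\ln K+O(1)$. We prove the lower bound. Throughout, $K$ is sufficiently large and $\ell=\ln K$.

### D.1 A Reduction to Test Functions

**Lemma D.1.** *Let $\rho$ be a distribution on inputs with at most $K^3$ nodes, and let $A\in\mathcal A$ be random. Let $\psi_A$ be real functions of the input, and put $w_A=\mathbb E_\rho|\psi_A|$. Suppose that, for a constant $c>0$:*

1. *$|\psi_A|\le K$ and $w_A\ge K^{-2}$ for every $A$;*
2. *$\langle\psi_A,\phi_A\rangle_\rho\ge cw_A$ for every $A$;*
3. *$\mathbb E_A\langle f,\psi_A\rangle_\rho^2\le\Theta\|f\|_\rho^2$ for every $f\in L^2(\rho)$.*

*Then every $(c/8)$-accurate convexified learner has size at least $K^{-O(1)}/\Theta$.*

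*Proof.* Let $\mathcal D_A$ have labels $y=\phi_A(\mathcal G)$ and input density $\frac12(1+|\psi_A|/w_A)$ with respect to $\rho$. This density lies in $[\frac12,K^3]$. By Markov's inequality, $J_{\mathcal D_A}(\hat f)^{1/2}\le c/4$ with probability at least $3/4$. On that event,
$$|\langle\hat f-\phi_A,\psi_A\rangle_\rho|\le2w_A\cdot\frac c4,\qquad\|\hat f-\phi_A\|_\rho\le\frac{\sqrt2\,c}4 .$$
Hence $\langle\hat f,\psi_A\rangle_\rho\ge c/(2K^2)$ and $\|\hat f\|_\rho\le Y+c$.

The training inputs depend on $A$, but they can be embedded in a larger sample that does not. Draw $\mathcal G_1,\mathcal G_2,\ldots$ from $\rho$, independently of $A$. Accept each with probability $K^{-3}$ times its density. The first $m$ accepted inputs, with their labels, are an i.i.d. sample from $\mathcal D_A$. With probability at least $3/4$, they occur among the first $4K^3m$ draws.

Let $V$ consist of the square-integrable elements of $V_0+\sum_{j\le4K^3m}V(\mathcal G_j)$. This space is independent of $A$, and $\dim V\le8K^7(P+m)$. With probability at least $1/2$ both events above hold, and then $\hat f\in V$ and
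$$\|\mathrm{proj}_V\psi_A\|_\rho\ge\frac c{2K^2(Y+c)}.$$
On the other hand, summing condition 3 over an orthonormal basis of $V$ gives $\mathbb E\|\mathrm{proj}_V\psi_A\|_\rho^2\le8K^7(P+m)\Theta$. Since $Y=O(K)$, the lemma follows. ∎

We next choose a test function of the form
$$\psi(t)=\int\varphi(\omega)e^{\mathrm i\omega t}d\omega,\qquad\varphi\in C_c^\infty(\mathbb R\setminus\{0\}).\tag{5}$$
Suppose $\int\psi\sigma=0$ for all such $\psi$. Then the distributional Fourier transform of $\sigma$ is supported at the origin. So $\sigma$ is a polynomial, and hence affine because it is Lipschitz. This is excluded.

Real and imaginary parts preserve the form (5). We may therefore fix a real $\psi$ of this form with
$$\int|\psi|=1,\qquad c_\sigma:=\int\psi\sigma>0 .$$
Choose $\omega_0>0$ such that $\varphi=0$ on $(-\omega_0,\omega_0)$, and set $\varepsilon_\sigma=c_\sigma/40$. For ReLU, replacing $\psi(t)$ by $\psi(t/a)/a$ multiplies $c_\sigma$ by $a$, so $\varepsilon_\sigma$ can be any constant.

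### D.2 The Graph

Let $\tau=10\ln\ell$, $\mathcal J=\{j\in\mathbb N:\tau\le\pi\sqrt j\le\ell-\tau\}$, and $d=|\mathcal J|\le\ell^2/\pi^2$.

**Lemma D.2.** *There is a regular simple graph with at most $K^3$ nodes whose normalized adjacency matrix $S$ has among its eigenvalues the set*
$$\Lambda=\{\pm\tanh(u_j/2):j\in\mathcal J\},\qquad|u_j-\pi\sqrt j|\le1/K .$$
*There are corresponding eigenvectors $e_\lambda$, with entries bounded by $2d$ in absolute value, such that:*

- *on a quarter of the nodes, called the core, every $e_\lambda$ equals $1$;*
- *at every other node, some $e_\lambda$ is nonnegative and some $e_\lambda$ is nonpositive.*

*Proof.* For $r\in[d]$, define $v_r\in\mathbb R^{2d}$ by $v_r(i)=0$ for $i<r$, $v_r(r)=-(2d-r)$, and $v_r(i)=1$ for $i>r$. For $0\le s\le d$, let $E_s$ be the matrix that fixes the first $s$ coordinates and replaces the others by their average. Then $E_sv_r=v_r$ for $s\ge r$, and $E_sv_r=0$ for $s<r$.

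List the numbers $\tanh(\pi\sqrt j/2)$, $j\in\mathcal J$, as $\theta_1^*>\dots>\theta_d^*$, and set $\theta_0^*=1$, $\theta_{d+1}^*=0$. Define
$$n_s=(2d-s)\Big\lfloor\frac{K^2(\theta_s^*-\theta_{s+1}^*)}{2d-s}\Big\rfloor,\qquad M=\sum_{s=0}^dn_sE_s,\qquad\Delta=\sum_{s=0}^dn_s=K^2-O(d^2).$$
The matrix $M$ is symmetric, has nonnegative integer entries, and has all row sums equal to $\Delta$. Moreover, $Mv_r=\Delta\theta_rv_r$ with $\theta_r=\theta_r^*+O(d^2/K^2)$. The derivative of $2\operatorname{artanh}$ near these points is $O(K\ell^{-10})$, which gives the stated bound on $u_j$.

Take the node set $\{+,-\}\times[2d]\times\mathbb Z_\Delta$. Join $(+,i,a)$ to $(-,i',a')$ when $a'-a\in\{1,\dots,M_{ii'}\}$ modulo $\Delta$. This graph is simple and $\Delta$-regular, with $4d\Delta\le K^3$ nodes. The vectors
$$e_{\pm\theta_r}(+,i,a)=v_r(i),\qquad e_{\pm\theta_r}(-,i,a)=\pm v_r(i)$$
are eigenvectors of $S$ with eigenvalues $\pm\theta_r$.

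The core consists of the nodes $(+,i,a)$ with $i>d$. At $(+,i,a)$ with $i\le d$, we have $v_i(i)<0$ and $v_r(i)\ge0$ for $r\ne i$. At $(-,i,a)$, the entries of $e_{\theta_1}$ and $e_{-\theta_1}$ are negatives of each other. ∎

Since $1-\tanh(u/2)=2/(e^u+1)$, we also have
$$\ell^{10}/K\le1-|\lambda|\le3\ell^{-10}\qquad(\lambda\in\Lambda).\tag{6}$$

### D.3 The Filters

**Lemma D.3.** *Write $\Lambda=\{\mu_1,\dots,\mu_{2d}\}$. There are real polynomials $\tilde h_1,\dots,\tilde h_{2d}$ of degree at most $K$, with coefficients $O(\ell)$, such that $\tilde H=(\tilde h_j(\mu_i))_{i,j}$ satisfies*
$$\ln|\det\tilde H|\ge\frac2{3\pi^2}\ell^3-O(\ell^2\ln\ell).$$

*Proof.* Let $\tilde h_j$ be the degree-$K$ Taylor polynomial of
$$h_j(z)=\frac1{1-\mu_jz}\prod_{i<j}\frac{z-\mu_i}{1-\mu_iz}.$$
The product has modulus one on the unit circle. Each Taylor coefficient is therefore at most $\frac1{2\pi}\int_0^{2\pi}|1-\mu_je^{\mathrm it}|^{-1}dt=O(\ell)$ in absolute value, by (6).

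The matrix $H=(h_j(\mu_i))_{i,j}$ is triangular. By (3), with all indices below ranging over $\mathcal J$,
$$\ln|\det H|\ge2\sum_j\Big(u_j-\ln4-\sum_{i<j}g(u_j-u_i)\Big)-\sum_{i,j}g(u_i+u_j).$$
The last sum is $O(d^2e^{-2\tau})=o(1)$. For $i<j$, we have $u_j-u_i\ge(j-i)\delta_j$, where $\delta_j=\frac\pi{2\sqrt j}-\frac2K$. Since $g$ decreases on $(0,\infty)$,
$$\sum_{i<j}g(u_j-u_i)\le\frac1{\delta_j}\int_0^\infty g=\frac{\pi\sqrt j}2+o(1).$$
Hence
$$\ln|\det H|\ge\sum_{j\in\mathcal J}\pi\sqrt j-O(d)=\frac2{3\pi^2}\ell^3-O(\ell^2\ln\ell).$$

It remains to control the truncation. Let $\eta=\ell^{10}/(2K)$. On $|z|\le1+\eta$, inequality (6) gives $|1-\mu_iz|\ge\eta$, so $|h_j|\le(3/\eta)^{2d}=e^{O(\ell^3)}$. By Cauchy's estimates, on $[-1,1]$,
$$|h_j-\tilde h_j|\le e^{O(\ell^3)}\sum_{k>K}(1+\eta)^{-k}\le e^{-\ell^9}.$$
The entries of $H$ are at most $K$ in absolute value. Therefore $|\det\tilde H-\det H|\le(2d)!\,2d\,(K+1)^{2d}e^{-\ell^9}=o(1)$. ∎

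Define the random filter $A$ by letting the $F$ coordinates of $p_A$ be independent copies of
$$\frac R{\sqrt F}\Big(\frac12\sum_{k\le K,\ k\text{ even}}\lambda^k+\sum_{j=1}^{2d}\alpha_j\tilde h_j(\lambda)\Big),$$
where the $\alpha_j$ are independent and uniform on $[-\ell^{-4},\ell^{-4}]$. The second sum has coefficients $O(1/\ell)$, so $A\in\mathcal A$.

Put $b_\lambda=p_A(\lambda)$ and $b=(b_\lambda)_{\lambda\in\Lambda}\in\mathbb R^N$, where $N=2dF$. At $\lambda\in\Lambda$, the first term in the parentheses is at least $\frac{1-o(1)}{4(1-|\lambda|)}$. The second is at most $\frac{O(1/\ell)}{1-|\lambda|}$ in absolute value. By (6), every realization satisfies
$$R\ell^{10}/15\le\|b_\lambda\|_2\le RK\ell^{-10}.\tag{7}$$
The vector $b$ is uniform on a parallelepiped. By Lemma D.3, its density there is
$$\beta=\Big((2R\ell^{-4}/\sqrt F)^{2d}|\det\tilde H|\Big)^{-F}\le\exp\Big(-\frac{2F}{3\pi^2}\ell^3+O(\ell^2\ln\ell)\Big).\tag{8}$$

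### D.4 The Signals

For $\xi=(\xi_\lambda)_{\lambda\in\Lambda}\in\mathbb R^N$, let $X_\xi=\sum_\lambda e_\lambda\xi_\lambda^\top$. This map is injective, so we identify $\xi$ with $(S,X_\xi)$. Let $\rho_0=\mathcal N(0,\ell^{-12}I_N)$, and let $\rho$ be $\rho_0$ conditioned on $\Omega=\{\|\xi\|_\infty\le\ell^{-5}\}$. On $\Omega$, the rows of $X_\xi$ have norm at most $4d^2\sqrt F\ell^{-5}\le1$, so the inputs are admissible.

Call a quantity *negligible* if it is $O(K^{-a})$ for every fixed $a$, uniformly in $A$. The probability $\rho_0(\Omega^c)\le2Ne^{-\ell^2/2}$ is negligible.

The pre-activation at node $x$ is $t_x=\sum_\lambda e_\lambda(x)\langle b_\lambda,\xi_\lambda\rangle$. On the core it equals $t=\langle b,\xi\rangle$. We check the conditions of Lemma D.1 for $\psi_A(\xi)=\psi(\langle b,\xi\rangle)$.

**Conditions 1 and 2.** Under $\rho_0$, the variable $t$ is centered Gaussian. By (7), its standard deviation $v$ lies in $[\ell,K]$. Since $\psi$ is a Schwartz function, dominated convergence gives, uniformly in $A$,
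$$\mathbb E_{\rho_0}|\psi(t)|=\frac{1+o(1)}{\sqrt{2\pi}\,v},\qquad\mathbb E_{\rho_0}\psi(t)\sigma(t)=\frac{c_\sigma+o(1)}{\sqrt{2\pi}\,v}.$$

Now let $x$ lie outside the core. Conditionally on $t_x$, the variable $t$ is Gaussian with variance
$$\min_{a\in\mathbb R}\operatorname{Var}(t-at_x)=\min_{a\in\mathbb R}\ \ell^{-12}\sum_\lambda\|b_\lambda\|_2^2\,(1-ae_\lambda(x))^2 .$$
For each $a$, Lemma D.2 supplies a $\lambda$ with $ae_\lambda(x)\le0$. By (7), the variance is thus at least $\ell^2$. From (5),
$$\big|\mathbb E_{\rho_0}[\psi(t)\mid t_x]\big|\le\|\varphi\|_1e^{-\omega_0^2\ell^2/2}.$$
Also $\mathbb E_{\rho_0}\sigma(t_x)^2\le K^{O(1)}$ at every node. Hence the nodes outside the core contribute negligibly to $\mathbb E_{\rho_0}\psi_A\phi_A$.

By Cauchy–Schwarz, conditioning on $\Omega$ also changes these expectations negligibly. We conclude that
$$w_A=\frac{1+o(1)}{\sqrt{2\pi}\,v}\ge K^{-2},\qquad\langle\psi_A,\phi_A\rangle_\rho=\Big(\frac{c_\sigma}4+o(1)\Big)w_A .$$
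As $\psi$ is bounded, conditions 1 and 2 hold with $c=c_\sigma/5$.

**Condition 3.** Write $\rho$ also for the density of $\xi$. It satisfies $\|\rho\|_\infty\le2\ell^{6N}$. For $|\omega|\ge\omega_0$, Plancherel's theorem gives
$$\mathbb E_b\Big|\int f(\xi)e^{\mathrm i\omega\langle b,\xi\rangle}\rho(\xi)\,d\xi\Big|^2\le\beta\Big(\frac{2\pi}{|\omega|}\Big)^N\int f^2\rho^2\le\beta\Big(\frac{2\pi}{\omega_0}\Big)^N\|\rho\|_\infty\|f\|_\rho^2 .$$
By (5) and Minkowski's inequality, condition 3 holds with $\Theta=\|\varphi\|_1^2\,\beta\,(2\pi/\omega_0)^N\|\rho\|_\infty$. Since $N=O(\ell^2)$, inequality (8) yields
$$\ln(1/\Theta)\ge\frac{2F}{3\pi^2}\ell^3-O(\ell^2\ln\ell).$$
Lemma D.1 applies with $c/8=\varepsilon_\sigma$, and Theorem 4.5 follows. ∎

## E PROOF OF THEOREM 4.8

The bound $|\phi_A|\le Y$ holds for every contraction $S$, by the triangle inequality. Lemma D.1 therefore applies without symmetry. Keep $\psi$ and $c_\sigma$ from Appendix D.1. Let $B=\lfloor\sqrt K\rfloor$, and fix an integer $q\ge1$ with $\|\sigma\|_\infty/q^2\le c_\sigma/4$.

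Take the directed path $1\to2\to\dots\to B^2$, and add $q^2B^2$ leaves that point to node $1$. Give an edge $x\to x'$ the weight $S_{xx'}=(\deg_{\rm out}x\cdot\deg_{\rm in}x')^{-1/2}$. Path edges then have weight $1$, and leaf edges have weight $1/(qB)$. The nonzero columns of $S$ are orthonormal, so $\|S\|_2=1$.

We use only the first feature. Split $[B^2]$ into $B$ consecutive blocks of length $B$. The signal vanishes on the leaves and equals $\xi_j$ on block $j$, where $\xi\sim\rho$ is uniform on $[-1,1]^B$. The filter has $a_k=Rb_j$ for $k$ in block $j$, where $b$ is uniform on $\{\pm1\}^B$. Its other taps vanish. Every leaf then has pre-activation $t=(R/q)\langle b,\xi\rangle$. Set $\psi_A=\psi(t)$.

The density $p$ of $t$ is symmetric, unimodal and independent of $b$. By the local central limit theorem, $p(0)\asymp B^{-1/2}$ and $p(s)/p(0)\to1$ for each fixed $s$. Hence $w_A=(1+o(1))p(0)$ and $\mathbb E_\rho\psi(t)\sigma(t)=(c_\sigma+o(1))w_A$. At least half of the nodes are leaves, and at most a fraction $q^{-2}$ lie on the path. Thus
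$$\langle\psi_A,\phi_A\rangle_\rho\ge\Big(\frac{c_\sigma}2-\frac{c_\sigma}4-o(1)\Big)w_A\ge\frac{c_\sigma}5w_A ,$$
and conditions 1 and 2 hold.

For $a\ne0$, consider the map $f\mapsto\big(b_1\mapsto\mathbb Ef(\xi_1)e^{\mathrm iab_1\xi_1}\big)$ from $L^2[-1,1]$ to $L^2\{\pm1\}$, both with uniform measure. Its $2\times2$ Gram matrix shows that its squared norm is $\frac12\big(1+|\frac{\sin2a}{2a}|\big)$. For $|a|\ge\omega_0R/q$, this is at most a constant $\vartheta<1$. Operator norms multiply under tensor products. By (5) and Minkowski's inequality, condition 3 holds with $\Theta=\|\varphi\|_1^2\vartheta^B$.

Lemma D.1 gives $N_K(\varepsilon)\ge K^{-O(1)}\vartheta^{-B}=\exp(\Omega(\sqrt K))$. ∎
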